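\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Pro}{\mathbb{P}}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Conf}{Conf}
\DeclareMathOperator{\dist}{dist}

\title[The number of solutions in crystallographic phase retrieval]{The number of solutions to the generic crystallographic phase retrieval problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

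\begin{document}

\begin{abstract}
Edidin and Suresh proved that, for a generic basis of $\R^N$, the power spectrum determines every $M$-sparse vector up to sign when $M$ is at most about $N/4$, and a generic one when $M\le n=\lfloor N/2\rfloor$. We extend the guarantee for every vector to the whole range $M\le n$: the largest number of $M$-sparse vectors, up to sign, which share a power spectrum is exactly $\lfloor n/(n+1-M)\rfloor$. For each $r$ we also find the exact dimension of the set of vectors with at least $r$ solutions. Finally, we prove converses for arbitrary bases. They show in particular that no choice of basis improves either of the two uniqueness thresholds.
\end{abstract}

\maketitle

\section{Introduction}
In crystallographic phase retrieval one is given the power spectrum $|Fy|^2$ of a sparse vector $y\in\R^N$, where $F$ is the discrete Fourier transform, and is asked to find $y$. Bendory and Edidin \cite{BE} formulated uniqueness conjectures for vectors which are sparse in the standard basis. Edidin and Suresh \cite{ES} then introduced the version in which sparsity is measured in a generic basis. With $n=\lfloor N/2\rfloor$, their main result \cite[Theorem 1.1]{ES} says that every $M$-sparse vector is determined up to sign if $2M\le n+1$, and that a generic $M$-sparse vector is determined up to sign if $M\le n$.

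These two statements were later extended, with slightly worse constants, to generic orthonormal bases and semi-algebraic priors \cite{BDES1} and to second moments for compact groups \cite{BDES2}. In all of this work the guarantee for every vector stops near $N/4$. Between $N/4$ and $N/2$ an exceptional set of vectors is discarded, and for these vectors the cited results do not even show that the number of solutions is finite.

Our aim is to describe this range completely. We show that every vector has finitely many solutions, we compute the largest number that occurs, and we compute the dimension of the set of vectors with at least a given number of solutions. For instance, if $M\le N/3$ then every $M$-sparse vector is one of at most two candidates. If $M\le(\frac12-\varepsilon)N$ there are fewer than $1/(2\varepsilon)$ candidates, however large $N$ is.

\subsection{Statement of the main result}
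Throughout the paper $N\ge7$ and $n=\lfloor N/2\rfloor$. Let $\V=(v_0,\dots,v_{N-1})$ be a basis of $\R^N$. For $y=\sum_j x[j]v_j$ we put $\supp_\V(y)=\{j\mid x[j]\ne0\}$, and we call $y$ \emph{$M$-sparse} if this set has at most $M$ elements. For $S\subset[0,N-1]$, the span of the $v_j$ with $j\in S$ is denoted by $\LL_S$.

Two vectors are \emph{equivalent} if they agree up to sign. If $y$ is $M$-sparse, its \emph{number of solutions} $\mu_M(y)$ is the number of equivalence classes of $M$-sparse vectors, of any support, having the same power spectrum as $y$. Thus $y$ can be recovered up to sign exactly when $\mu_M(y)=1$.

\begin{theorem}\label{thm.main}
Let $\V$ be a generic basis of $\R^N$. Let $1\le M\le n$ and put $c=n+1-M$.
\begin{itemize}
\item[(i)] Every $M$-sparse vector $y$ satisfies
$$\mu_M(y)\le\left\lfloor\frac{n}{n+1-M}\right\rfloor,$$
and equality holds for some $y$.
\item[(ii)] For each integer $r$ with $1\le r\le n/c$, the $M$-sparse vectors with $\mu_M(y)\ge r$ form a semi-algebraic set of dimension exactly $M-(r-1)c$.
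\item[(iii)] If $y_1,\dots,y_r$ are pairwise inequivalent non-zero $n$-sparse vectors with the same power spectrum, then
\begin{equation}\label{eq.main}
\sum_{i=1}^r\bigl(n+1-|\supp_\V(y_i)|\bigr)\le n.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Both parts of \cite[Theorem 1.1]{ES} are special cases. The bound in (i) equals $1$ precisely when $2M\le n+1$. When it exceeds $1$, part (ii) with $r=2$ shows that the vectors which cannot be recovered have codimension $c\ge1$.

The equalities in (i) and (ii) concern real solutions, and they hold for all bases outside a proper algebraic subset. The range $M\le n$ is the natural one: at $M=n+1$ the largest number of solutions jumps from $n$ to at least $\binom{N-1}{n}$ (Proposition~\ref{prop.jump}).
\end{remark}

\begin{example}
For a generic basis of $\R^{100}$ we obtain the following values. The first column is the case covered by \cite{ES}.
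$$\begin{array}{c|cccccccc}
M&1\text{--}25&26\text{--}34&35\text{--}38&39\text{--}40&45&49&50&51\\ \hline
\max_y\mu_M(y)&1&2&3&4&8&25&50&>10^{28}
\end{array}$$
\end{example}

One may ask whether a carefully chosen basis does better than a generic one. Let $M_r(\V)$ be the least $M$ for which some $M$-sparse vector has $\mu_M(y)\ge r$. By Theorem~\ref{thm.main}(i), a generic basis has
\begin{equation}\label{eq.Mr}
M_r(\V)=n+1-\lfloor n/r\rfloor\qquad(2\le r\le n).
\end{equation}

\begin{theorem}\label{thm.any}
Let $\V$ be any basis of $\R^N$ and let $r\ge2$.
\begin{itemize}
\item[(i)] If $r$ is a prime power, then $M_r(\V)\le n+2-\lfloor (n+2)/r\rfloor$.
\item[(ii)] If some vector of $\V$ has no vanishing Fourier coefficient, then $M_r(\V)\le n+2-\lfloor n/r\rfloor$.
\item[(iii)] If $|S|>n$, then a generic vector of $\LL_S$ has the same power spectrum as an inequivalent vector of $\LL_S$.
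\end{itemize}
\end{theorem}

So in cases (i) and (ii) a special basis gains at most one unit of sparsity over \eqref{eq.Mr}. For $r=2$ the bound in (i) equals \eqref{eq.Mr}. Together with (iii), this turns the sufficient conditions of \cite{ES} into necessary ones.

\begin{corollary}
There is a basis of $\R^N$ for which every $M$-sparse vector is determined up to sign by its power spectrum if and only if $2M\le n+1$. There is a basis for which a generic $M$-sparse vector is so determined if and only if $M\le n$.
\end{corollary}

\subsubsection{Comparison with results for semi-algebraic priors and for the standard basis}
Let $X\subset\R^N$ be a semi-algebraic set of dimension $M$ and let $A\in\GL_N(\R)$ be generic. By \cite[Theorem 1.1]{BDES1}, the power spectrum determines every vector of $AX$ up to sign if $N\ge4M$, and a generic vector if $N\ge2M$. Our method gives a statement about every vector in nearly all of the second range.

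\begin{theorem}\label{thm.semi}
Let $X\subset\R^N$ be a semi-algebraic set of dimension $M$, with $N\ge2M+2$. For generic $A\in\GL_N(\R)$, at most $\lfloor (n+1)/(n+1-M)\rfloor$ pairwise inequivalent vectors of $AX$ have any given power spectrum.
\end{theorem}

When $N\ge4M$ this bound is $1$, in agreement with \cite{BDES1}. For the standard basis, \cite[Conjecture 2.2]{BE} predicts that if $M<N/2$ then the solutions for every $M$-sparse signal form a set of measure zero. Theorem~\ref{thm.main}(i) is a sharp finite version of that prediction for generic bases. It does not apply to the standard basis itself; see \cite{ZZ} for recent stability results in that setting.

\subsection{Physical motivation}
A diffraction experiment on a crystal records the Fourier magnitudes of a periodic electron density, and sparsity is the prior used to make up for the lost phases \cite{ELB}. A given molecule need not be a generic point of the model, so it is desirable to have guarantees with no exceptional signals. When uniqueness fails, a short list of candidates is still useful, since each candidate can be tested against other chemical information. Theorem~\ref{thm.main} says how long this list must be in the generic model.

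\subsection{Generic projections and list decoding}
The bound in Theorem~\ref{thm.main}(i) has two antecedents. Mather \cite{Mather} proved that each fiber of a general linear projection of a smooth $k$-dimensional projective variety to $\Pro^{k+c}$ has at most $k/c+1$ points; see also \cite{BeEi}. For $k=M-1$ this number is $n/c$. His theorem does not apply here. The sparse vectors form a singular variety, and the power spectrum consists of quadratic forms of rank at most two, which are far from general. For linear measurements of sparse vectors, the analogous statement is the generalized Singleton bound of Shangguan and Tamo \cite{ST}, which generic Reed--Solomon codes attain \cite{BGM}. Our constructions use disjoint blocks of coordinates, as the proof of that bound does.

Our upper bounds start from the incidence method used in \cite{CEHV,ES,BDES1}. Two inequivalent solutions are always linearly independent, but three or more need not be, and for dependent solutions the usual count of equations fails. The main step is therefore to show that the solutions are linearly independent, apart from one rigid configuration when $N=2M$. That the bounds are attained follows from the implicit function theorem and a parity argument. Theorem~\ref{thm.any}(i) combines a theorem on configuration spaces \cite{BZ,KHA} with the constraint method of Gromov \cite{Gromov} and Blagojevi\'c, Frick and Ziegler \cite{BFZ}. Its case $r=2$ also follows from the van Kampen--Flores theorem.

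\section{Background in semi-algebraic geometry and topology}
A property holds for a \emph{generic} point of a real vector space if it holds outside a proper algebraic subset. We identify a basis $\V$ with the invertible matrix $A$ whose columns are $v_0,\dots,v_{N-1}$, so that $y=Ax$ has coefficient vector $x$. A semi-algebraic set has the same dimension as its Zariski closure \cite[Section 2.8]{BCR}. Hence a property which fails only on a semi-algebraic set of lower dimension is generic. We put $\dim\emptyset=-\infty$.

The next statement is a standard consequence of Hardt's triviality theorem \cite[Theorem 9.3.2]{BCR}.

\begin{proposition}\label{prop.fibers}
Let $g\colon X\to Y$ be a continuous semi-algebraic map and let $j\ge0$.
\begin{itemize}
\item[(i)] If all fibers of $g$ have dimension at most $j$, then $\dim X\le\dim Y+j$.
\item[(ii)] The set $\{y\mid\dim g^{-1}(y)\ge j\}$ is semi-algebraic of dimension at most $\dim X-j$. In particular $\dim g(X)\le\dim X$.
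\end{itemize}
\end{proposition}

We use two facts from topology. The first holds because a map which is not surjective has degree zero modulo $2$ \cite[Section 4]{Milnor}.

\begin{proposition}\label{prop.parity}
Let $X$ be a compact smooth manifold without boundary, of dimension $k\ge1$. Every regular value of a smooth map $X\to\R^k$ has an even number of preimages.
\end{proposition}

Let $\Conf_r(\R^k)$ be the space of $r$-tuples of distinct points of $\R^k$, and let $W_r\subset\R^r$ be the subspace of vectors with coordinate sum zero. The symmetric group $\mathfrak S_r$ acts on both.

\begin{theorem}[{\cite[Theorem 1.2]{BZ}; see also \cite{KHA}}]\label{thm.BZ}
If $k\ge2$ and $r\ge2$ is a prime power, then every continuous $\mathfrak S_r$-equivariant map $\Conf_r(\R^k)\to W_r^{\oplus(k-1)}$ has a zero.
\end{theorem}

\section{Reduction to the case of linearly independent solutions}
\subsection{Setup and notation}
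Write $\hat y=Fy$. Since $y$ is real, its power spectrum carries the same information as
$$P(y)=\bigl(|\hat y[0]|^2,\dots,|\hat y[n]|^2\bigr)\in\R^{n+1}.$$
The frequency $0$, and also $n$ when $N$ is even, will be called \emph{real}. The other $m$ frequencies in $[0,n]$ will be called \emph{complex}. For either parity of $N$,
\begin{equation}\label{eq.N}
N=m+n+1.
\end{equation}
The numbers $\hat y[k]\in\R$ for real $k$ and $\hat y[k]\in\C$ for complex $k$ form a system of linear coordinates on $\R^N$. It follows that every fiber of $P$ has dimension at most $m$. By Parseval's identity, vectors in the same fiber have the same Euclidean norm. In particular, two proportional vectors in the same fiber are equivalent.

All of our dimension counts are instances of the following lemma.

\begin{lemma}\label{lem.count}
Let $T$ be a semi-algebraic set of tuples $(a,x_1,\dots,x_d,y_1,\dots,y_d)$, where $a$ is an auxiliary parameter, $x_i,y_i\in\R^N$, and $x_1,\dots,x_d$ are linearly independent. Let $T_A\subset T$ be the subset on which $Ax_i=y_i$ for all $i$. For generic $A$ the following hold.
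\begin{itemize}
\item[(i)] $\dim T_A\le\dim T-dN$.
\item[(ii)] Suppose $T$ is preserved by multiplying all $x_i$ and $y_i$ by a common positive scalar. If $\dim T\le dN$, then $T_A$ is empty.
\end{itemize}
\end{lemma}
\begin{proof}
For a fixed point of $T$, the equations $Ax_i=y_i$ define an affine space of matrices of dimension $N^2-dN$. Hence $\{(\tau,A)\mid\tau\in T_A\}$ has dimension at most $\dim T+N^2-dN$. Apply Proposition~\ref{prop.fibers}(ii) to the projection $(\tau,A)\mapsto A$, with $j=\max(0,\dim T-dN+1)$. The matrices violating (i) then form a set of dimension less than $N^2$. In (ii), a non-empty $T_A$ would contain a ray, which (i) forbids.
\end{proof}

We apply the lemma to finitely many sets $T$, so a generic $A$ satisfies all the conclusions at once.

\subsection{Circuits}
\begin{definition}
A \emph{circuit of rank $d\ge2$} is a tuple $(y_0,\dots,y_d)$ of vectors with the same power spectrum, such that $y_1,\dots,y_d$ are linearly independent and $y_0=\sum_{i=1}^da_iy_i$ with all $a_i\ne0$.
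\end{definition}

Reordering the members of a circuit, or changing their signs, gives another circuit. Any linearly dependent family of pairwise inequivalent non-zero vectors with the same power spectrum contains a circuit. Indeed, no two of its members are proportional, so a minimal dependent subfamily has at least three members.

At each complex frequency where a circuit does not vanish, the phases of $y_1,\dots,y_d$ lie in
$$Z_a=\Bigl\{u\in(S^1)^d\Bigm|\bigl|\textstyle\sum_ia_iu_i\bigr|=1\Bigr\}.$$

\begin{lemma}\label{lem.torus}
Let $a,a'\in(\R\setminus\{0\})^d$.
\begin{itemize}
\item[(i)] If $d\ge2$, then $\dim Z_a\le d-1$.
\item[(ii)] If $d\ge4$, $a\ne a'$ and $\sum a_i=\sum a'_i=1$, then $\dim(Z_a\cap Z_{a'})\le d-2$.
\end{itemize}
\end{lemma}
\begin{proof}
The set $Z_a$ is the zero set in $(S^1)^d$ of the Laurent polynomial
$$Q_a=\Bigl(\sum_ia_iu_i\Bigr)\Bigl(\sum_ia_iu_i^{-1}\Bigr)-1.$$
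The substitution $u_j^{\pm1}=p_j\pm\sqrt{-1}\,q_j$ identifies $(\C^*)^d$ with the complex variety defined by the equations $p_j^2+q_j^2=1$, and $(S^1)^d$ with its set of real points. So a subvariety of $(\C^*)^d$ of complex dimension $k$ meets $(S^1)^d$ in a set of real dimension at most $k$. The coefficient of $u_i/u_j$ in $Q_a$ is $a_ia_j\ne0$ for $i\ne j$, and (i) follows. For (ii) it is enough to show that $Q_a$ and $Q_{a'}$ are irreducible and are not associates.

Let $R=\C[u_1^{\pm1},\dots,u_{d-1}^{\pm1}]$. This is a unique factorization domain whose units are the non-zero multiples of monomials. Put $\ell=\sum_{i<d}a_iu_i$ and $\ell^*=\sum_{i<d}a_iu_i^{-1}$. Then
\begin{equation}\label{eq.quad}
u_dQ_a=a_d\ell^*u_d^2+(\ell\ell^*+a_d^2-1)u_d+a_d\ell.
\end{equation}
Both $\ell$ and $\ell^*$ are irreducible in $R$. If they were associates, their exponent sets $\{e_i\}$ and $\{-e_i\}$ would differ by an integer translation. Comparing barycenters, the translation would be $\frac2{d-1}(1,\dots,1)$, which is not integral for $d\ge4$. Hence \eqref{eq.quad} is a primitive polynomial in $R[u_d]$. Its discriminant is
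$$\bigl(\ell\ell^*-(a_d+1)^2\bigr)\bigl(\ell\ell^*-(a_d-1)^2\bigr).$$
The two factors differ by the non-zero constant $4a_d$, so they are coprime. If the discriminant were a square, each factor would be a unit times a square, and the vertices of its Newton polytope would be congruent to one another modulo $2$. But the non-zero exponents of each factor are the vectors $e_i-e_j$. These all have the same length, so they are all vertices, and $e_1-e_2\not\equiv e_1-e_3$ modulo $2$. Thus the discriminant is not a square in $R$, nor in its fraction field. By Gauss's lemma $Q_a$ is irreducible, and the same holds for $Q_{a'}$.

Suppose that $Q_a$ and $Q_{a'}$ are associates. Both exponent sets have barycenter $0$, so $Q_{a'}=\lambda Q_a$ for a constant $\lambda$. The ratios $t_i=a_i'/a_i$ then satisfy $t_it_j=\lambda$ for all $i\ne j$, and so are all equal. Since $\sum a_i=\sum a_i'=1$, we get $a=a'$, a contradiction.
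\end{proof}

Real frequencies behave differently, because one condition on $a$ can serve both of them. Let $Y_d$ be the set of $(a,y_1,\dots,y_d)\in(\R\setminus\{0\})^d\times(\R^N)^d$ such that $y_1,\dots,y_d$ and $y_0=\sum a_iy_i$ have the same power spectrum. We call such a point, or a circuit, \emph{aligned} if $N$ is even, $\hat y_0[0]\,\hat y_0[n]\ne0$, and
$$(\hat y_i[0],\hat y_i[n])=\pm(\hat y_0[0],\hat y_0[n])\qquad\text{for every }i.$$

\begin{lemma}\label{lem.Y}
For $d\ge2$, the aligned points of $Y_d$ form a set of dimension at most $d(m+1)+1$. The other points form a set of dimension at most $d(m+1)$.
\end{lemma}
\begin{proof}
For each real frequency $k$ with $\hat y_0[k]\ne0$ there is a sign vector $\epsilon^k\in\{\pm1\}^d$ with $\hat y_i[k]=\epsilon^k_i\hat y_0[k]$, and it satisfies $\langle\epsilon^k,a\rangle=1$. Partition $Y_d$ into finitely many pieces according to the set of these frequencies and their sign vectors. Consider a piece with $\rho\le2$ such frequencies and $\sigma$ distinct sign vectors. Distinct sign vectors define distinct affine hyperplanes, so $a$ varies in a set of dimension at most $d-\sigma$.

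Now fix $a$. The coordinates of the $y_i$ at the real frequencies depend on $\rho$ parameters. At a complex frequency $k$, the vector $(\hat y_1[k],\dots,\hat y_d[k])$ is zero or a positive multiple of a point of $Z_a$. By Lemma~\ref{lem.torus}(i) it varies in a set of dimension at most $d$. The piece therefore has dimension at most $d-\sigma+\rho+dm$. Finally, $\rho-\sigma=1$ on the aligned pieces and $\rho=\sigma$ on all others.
\end{proof}

\begin{proposition}\label{prop.nocircuit}
Let $X\subset\R^N$ be semi-algebraic of dimension $M\le n-1$. For generic $A$, the set $AX$ contains no circuit.
\end{proposition}
\begin{proof}
For $2\le d\le N$, let $T$ be the product of $Y_d$ with the set of linearly independent tuples in $X^d$. A circuit of rank $d$ in $AX$ gives a point of $T_A$. By Lemmas~\ref{lem.count} and~\ref{lem.Y} and by \eqref{eq.N},
\[\dim T_A\le d(m+1)+1+dM-dN=1-d(n-M)<0.\qedhere\]
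\end{proof}

\subsection{A statement for dependent sparse solutions}
At sparsity $n$ this count no longer excludes circuits. We show instead that a circuit has at most $n$ members and exhausts the solutions for its power spectrum.

\begin{proposition}\label{prop.endpoint}
Let $\V$ be a generic basis and let $d\ge2$. The circuits of rank $d$ with $n$-sparse members form a set of dimension at most $1$. Every such circuit $(y_0,\dots,y_d)$ has the following properties.
\begin{itemize}
\item[(i)] It is aligned, its members have a common support of size $n$, and $d\le n-1$.
\item[(ii)] Every $n$-sparse vector $y'$ with $P(y')=P(y_0)$ lies in the span of the circuit.
\item[(iii)] Every such $y'$ is equivalent to a member of the circuit.
\end{itemize}
\end{proposition}
\begin{proof}
Let $T$ be the set of tuples $(a,x_1,\dots,x_d,y_1,\dots,y_d)$ such that $(a,y_1,\dots,y_d)\in Y_d$, the vectors $x_1,\dots,x_d$ are linearly independent, and each of $x_1,\dots,x_d$ and $x_0=\sum a_ix_i$ has at most $n$ non-zero entries. The circuits in question correspond to the points of $T_A$. By Lemma~\ref{lem.Y},
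\begin{equation}\label{eq.T}
\dim T\le d(m+1)+1+dn=dN+1.
\end{equation}
Hence $\dim T_A\le1$.

(i) Fix $a$ and the supports $S_0,\dots,S_d$ of $x_0,\dots,x_d$. Then $(x_1,\dots,x_d)$ lies in the linear space
$$\Bigl\{(x_1,\dots,x_d)\in\R^{S_1}\times\dots\times\R^{S_d}\Bigm|\textstyle\sum_ia_ix_i\in\R^{S_0}\Bigr\}.$$
This space has dimension $dn$ only if $|S_i|=n$ and $S_i\subset S_0$ for all $i\ge1$, that is, only if all the supports equal one set $S$ of size $n$. So the part of $T$ where the supports are not of this form has dimension at most $dN$. By Lemma~\ref{lem.Y}, so does the part which is not aligned. By Lemma~\ref{lem.count}(ii), neither part meets $T_A$.

In particular $N$ is even. For a generic basis, the map $\LL_S\to\R^2$ given by $y\mapsto(\hat y[0],\hat y[n])$ is surjective for every $S$ of size $n$. It sends the span of an aligned circuit into a line. That span is therefore a proper subspace of $\LL_S$, and $d\le n-1$.

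(ii) Adjoin to each point of $T$ a pair $(x',y')$, where $x'$ has at most $n$ non-zero entries and is independent of $x_1,\dots,x_d$, and where $P(y')=P(y_1)$. By \eqref{eq.T} and \eqref{eq.N}, the resulting set $T'$ has dimension at most $dN+1+n+m=(d+1)N$. Lemma~\ref{lem.count}(ii), with $d+1$ in place of $d$, shows that $T'_A$ is empty.

(iii) Parts (i) and (ii) are now known for all ranks. Suppose that $y'$ is inequivalent to all of $y_0,\dots,y_d$. By (ii) we can write $y'=\sum_{i=1}^da_i'y_i$. The vector $y'$, together with those $y_i$ for which $a'_i\ne0$, forms a circuit. By (ii) applied to this circuit, its span contains all of $y_1,\dots,y_d$. Hence all $a_i'$ are non-zero.

By (i) we have $\hat y_0[0]\ne0$. Change the signs of $y_1,\dots,y_d,y'$ so that all of them take the value $\hat y_0[0]$ at frequency $0$. Then
$$\textstyle\sum a_i=\sum a_i'=1,\qquad a\ne a'.$$
The $d+2$ distinct points $y_0,\dots,y_d,y'$ now lie in the affine span of $y_1,\dots,y_d$, which has dimension $d-1$. They also lie on a sphere. This is impossible if $d=2$.

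If $d=3$, the five points lie on a circle contained in $\LL_S$. Each component of $P-P(y_0)$ restricts to this circle as a trigonometric polynomial of degree at most two with five zeros. So $P$ is constant on the circle. No three points of a circle are collinear, so $(ty,ty_1,ty_2,ty_3)$ is a circuit for every $t>0$ and every point $y\ne y_1,y_2,y_3$ of the circle. This is a two-dimensional family, contradicting $\dim T_A\le1$.

If $d\ge4$, let $T''$ be the set of all tuples $((a,a'),x_1,\dots,x_d,y_1,\dots,y_d)$ such that
\begin{itemize}
\item $a$ and $a'$ satisfy the hypotheses of Lemma~\ref{lem.torus}(ii);
\item the $x_i$ are linearly independent and have at most $n$ non-zero entries each;
\item $y_1,\dots,y_d$, $\sum a_iy_i$ and $\sum a_i'y_i$ have the same power spectrum.
\end{itemize}
The pair $(a,a')$ contributes $2(d-1)$ to the dimension of $T''$, and the $x_i$ contribute $dn$. For fixed $(a,a')$, each of the two real frequencies contributes at most $1$. By Lemma~\ref{lem.torus}(ii), each complex frequency contributes at most $d-1$. Since $N$ is even we have $m=n-1\ge d$, and so
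$$\dim T''\le2(d-1)+dn+2+m(d-1)=dN+d-m\le dN.$$
By Lemma~\ref{lem.count}(ii) the set $T''_A$ is empty. But our circuit and $y'$ give a point of it, which is a contradiction.
\end{proof}

\section{Bounding the number of solutions -- proof of Theorems~\ref{thm.main}(iii) and~\ref{thm.semi}}\label{sec.upper}
It remains to count linearly independent solutions.

\begin{proposition}\label{prop.indep}
Let $X_1,\dots,X_r\subset\R^N$ be semi-algebraic. For generic $A$, the linearly independent tuples $(y_1,\dots,y_r)\in AX_1\times\dots\times AX_r$ with $P(y_1)=\dots=P(y_r)$ form a set of dimension at most
$$\sum_{i=1}^r\dim X_i-(r-1)(n+1).$$
\end{proposition}
\begin{proof}
The fibers of $P$ have dimension at most $m$. So the $r$-tuples in $\R^N$ with a common power spectrum form a set of dimension at most $N+(r-1)m$. Let $T$ be the product of this set with the set of linearly independent tuples in $X_1\times\dots\times X_r$. Lemma~\ref{lem.count}(i) gives $\dim T_A\le\sum\dim X_i-(r-1)(N-m)$, and $N-m=n+1$.
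\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.semi}]
Only the zero vector has power spectrum zero, so consider $r$ pairwise inequivalent non-zero vectors of $AX$ with the same power spectrum. We have $M\le n-1$, so they are linearly independent by Proposition~\ref{prop.nocircuit}. In particular $r\le N$. Proposition~\ref{prop.indep} gives $rM-(r-1)(n+1)\ge0$, that is, $r(n+1-M)\le n+1$.
\end{proof}

\begin{theorem}\label{thm.tuples}
Let $\V$ be a generic basis and let $k_1,\dots,k_r\le n$. Let $\Gamma$ be the set of tuples $(y_1,\dots,y_r)$ of pairwise inequivalent non-zero vectors with the same power spectrum, such that $y_i$ is $k_i$-sparse. Then
$$\dim\Gamma\le n+1-\sum_{i=1}^r(n+1-k_i).$$
\end{theorem}
\begin{proof}
For the linearly independent tuples in $\Gamma$ this is Proposition~\ref{prop.indep}. A dependent tuple contains a circuit, and by Proposition~\ref{prop.endpoint}(iii) it has no other members. If such a tuple exists, then Proposition~\ref{prop.endpoint}(i) gives $k_1=\dots=k_r=n$ and $r\le n$. The asserted bound is then $n+1-r\ge1$, while the circuits form a set of dimension at most $1$.
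\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(iii) and of the upper bounds in (i) and (ii)]
The set $\Gamma$ is invariant under positive scaling, so it has dimension at least $1$ if it is non-empty. Taking $k_i=|\supp_\V(y_i)|$ gives \eqref{eq.main}.

Now take all $k_i=M$, and note that $\mu_M(0)=1$. For $r\ge2$, the set of $M$-sparse vectors with $\mu_M(y)\ge r$ is the projection of $\Gamma$ to its first factor. It is empty unless $rc\le n$, and its dimension is at most $n+1-rc=M-(r-1)c$.
\end{proof}

\section{Constructing solutions -- proof of Theorem~\ref{thm.main}(i) and (ii)}
\subsection{The normalized power spectrum}\label{sec.normalized}
For $y\ne0$ put
$$f(y)=P(y)\Big/\sum_{k=0}^n|\hat y[k]|^2.$$
The values of $f$ lie in an affine hyperplane of $\R^{n+1}$, which we identify with $\R^n$. We also regard $f$ as a smooth map on the real projective space $\Pro(\R^N)$. If $r$ distinct lines have the same image under $f$, then suitable generators of these lines are pairwise inequivalent vectors with the same power spectrum.

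Suppose that $v_0$ has no vanishing Fourier coefficient. The differential of $P$ at $v_0$ is $h\mapsto\bigl(2\operatorname{Re}(\overline{\hat v_0[k]}\,\hat h[k])\bigr)_k$, which maps onto $\R^{n+1}$. Hence $df_{v_0}\colon\R^N\to\R^n$ is onto, and it annihilates $v_0$. Let $D$ be the $n\times(N-1)$ matrix with columns
$$D_j=df_{v_0}(v_j),\qquad 1\le j\le N-1.$$
It has rank $n$. The matrix $D$ is a rational function of $A$, and for fixed $v_0$ it is a surjective linear function of the other columns of $A$. Therefore \emph{any non-empty Zariski open condition on $D$ holds for a generic basis}.

\subsection{The choice of supports}
Fix $r\ge2$ with $rc\le n$. Choose disjoint subsets $B_1,\dots,B_r\subset[1,n]$ of size $c$, and indices $b_i\in[1,n]\setminus B_i$ and $w_i\in[n+1,N-1]$, as follows.
\begin{itemize}
\item[(A)] If $rc<n$, choose the $B_i$ inside $[1,n-1]$, and put $b_i=n$ and $w_i=n+i$. This is possible because $n+r\le2n-1\le N-1$.
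\item[(B)] If $rc=n$, choose $b_i\in B_{i+1}$, with subscripts read modulo $r$. If $r\le3$, take the $w_i$ distinct; this is possible because $N\ge7$. If $r\ge4$, take them distinct except that $w_1=w_3$; this is possible because $r-1\le n-1\le N-1-n$.
\end{itemize}
In both cases put
$$J_i=\bigl([1,n]\setminus(B_i\cup\{b_i\})\bigr)\cup\{w_i\},\qquad S_i=\{0\}\cup J_i.$$
Then $|S_i|=n+1-c=M$. We look for zeros of the map
$$\Phi\colon\prod_{i=1}^r\Pro(\LL_{S_i})\to(\R^n)^{r-1},\qquad([y_1],\dots,[y_r])\mapsto\bigl(f(y_i)-f(y_1)\bigr)_{i=2}^r.$$
One zero is $p=([v_0],\dots,[v_0])$. Near $p$ we use the coordinates $t_i\in\R^{J_i}\subset\R^{N-1}$ given by $y_i=v_0+\sum_jt_i[j]v_j$. In these coordinates the differential of $\Phi$ at $p$ is
$$L_D(t_1,\dots,t_r)=(Dt_i-Dt_1)_{i=2}^r.$$

\begin{lemma}\label{lem.model}
For a generic basis, $L_D$ is surjective and $D$ is injective on each $\R^{J_i}$. In case (A), moreover, none of the coordinates $t_i[w_i]$ vanishes identically on $\ker L_D$.
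\end{lemma}
\begin{proof}
When $L_D$ is surjective, the last assertion says that each of the linear maps $(L_D,t_i[w_i])$ is surjective. So all the assertions together form a Zariski open condition on $D$, and it suffices to find one matrix which satisfies it. Take
$$D_j=e_j\quad(j\le n),\qquad D_w=\sum_{i:\,w_i=w}e_{b_i}\quad(w>n).$$
This matrix maps $\R^{J_i}$ isomorphically onto $E_i=\{z\in\R^n\mid z[j]=0\text{ for }j\in B_i\}$. This is clear when $D_{w_i}=e_{b_i}$. In the remaining case $D_{w_1}=D_{w_3}=e_{b_1}+e_{b_3}$, it holds because $r\ge4$ gives $b_3\in J_1$ and $b_1\in J_3$.

Thus $\ker L_D\cong\bigcap_iE_i$ has dimension $n-rc=r(n-c)-(r-1)n$, and $L_D$ is surjective. In case (A) we have $D_{w_i}=e_n$ for all $i$, so the tuple in which $t_i$ is the $w_i$-th coordinate vector lies in $\ker L_D$.
\end{proof}

\subsection{The bounds are attained}
\begin{proof}[End of the proof of Theorem~\ref{thm.main}]
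The equality in (i) follows from (ii) with $r=\lfloor n/c\rfloor$, and (ii) is trivial for $r=1$. By Section~\ref{sec.upper}, it remains to show that if $r\ge2$ and $rc\le n$, then the vectors with $\mu_M(y)\ge r$ form a set of dimension at least $n+1-rc$.

\emph{Case (A): $rc<n$.} By Lemma~\ref{lem.model}, near $p$ the zero set of $\Phi$ is a manifold $Z$ of dimension $n-rc$, with tangent space $\ker L_D$ at $p$. If $(t_1,\dots,t_r)\in\ker L_D$ and $t_1=0$, then $Dt_i=0$ and hence $t_i=0$ for all $i$. After shrinking $Z$ we may therefore assume that $Z\to\Pro(\LL_{S_1})$ is an embedding. By the last assertion of the lemma, we may also assume that no function $t_i[w_i]$ has a critical point on $Z$.

These $r$ functions are then all non-zero on a dense open subset of $Z$. At a point of this subset, $y_i$ is the only one of the $r$ vectors whose support contains $w_i$, so the lines $[y_i]$ are distinct. Hence the vectors with $\mu_M(y)\ge r$ include the non-zero vectors of a cone over a manifold of dimension $n-rc$, as required.

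\emph{Case (B): $rc=n$.} It suffices to find one zero of $\Phi$ whose $r$ lines are distinct. The source of $\Phi$ is a compact manifold without boundary of dimension $r(n-c)=(r-1)n$, and $p$ is a regular point by Lemma~\ref{lem.model}. If $p$ were the only zero, then $0$ would be a regular value with one preimage, contrary to Proposition~\ref{prop.parity}. So there is another zero $([y_1],\dots,[y_r])$.

Partition $[1,r]$ into classes according to equality of the lines $[y_i]$. For each class $I$ choose a generator $y_I$ of its line, scaled so that all $y_I$ have the same power spectrum. The support of $y_I$ lies in $S_I=\bigcap_{i\in I}S_i$. The $B_i$ cover $[1,n]$ and the $w_i$ are not all equal, so $S_1\cap\dots\cap S_r=\{0\}$. Since our zero is not $p$, every class is a proper subset of $[1,r]$.

Let $I$ be a class with $|I|\ge2$, and let $\kappa\ge1$ be the number of $i\in I$ with $i+1\notin I$, modulo $r$. The set $S_I$ misses the blocks $B_i$ with $i\in I$. It also misses $\kappa$ elements $b_i$ lying in $\kappa$ other blocks. So it has at most $n-|I|c-\kappa$ elements in $[1,n]$. It contains an index greater than $n$ only if $r\ge4$ and $I=\{1,3\}$, in which case there is one such index and $\kappa=2$. Counting the index $0$ as well, we find in all cases that $|S_I|\le n-|I|c$. Thus
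$$n+1-|\supp_\V(y_I)|\ge|I|c+1.$$
For a class with one element, the left side is at least $c$. If some class had two or more elements, the sum over all classes would therefore exceed $rc=n$, contradicting \eqref{eq.main}. Hence the $r$ lines are distinct.
\end{proof}

The same coordinates describe the first sparsity level beyond Theorem~\ref{thm.main}.

\begin{proposition}\label{prop.jump}
For a generic basis, some $(n+1)$-sparse vector $y$ has $\mu_{n+1}(y)\ge\binom{N-1}{n}$.
\end{proposition}
\begin{proof}
For a generic basis all maximal minors of $D$ are non-zero. So for each of the $\binom{N-1}{n}$ sets $S$ of size $n+1$ containing $0$, the map $f\colon\Pro(\LL_S)\to\R^n$ is a local diffeomorphism at $[v_0]$. Some neighborhood $U$ of $f(v_0)$ lies in the images of all these maps. The image under $f$ of the non-zero $n$-sparse vectors has dimension less than $n$, so we can choose a point of $U$ outside it. For each $S$, this point has a preimage whose support is exactly $S$.
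\end{proof}

\section{Obstructions for arbitrary bases -- proof of Theorem~\ref{thm.any}}
In this section $\V$ is any basis of $\R^N$.

\begin{proof}[Proof of Theorem~\ref{thm.any}(i)]
Put
$$M=n+3-\left\lceil\frac{n+3}r\right\rceil=n+2-\left\lfloor\frac{n+2}r\right\rfloor.$$
Let $\Delta\subset\R^{n+3}$ be the simplex of non-negative vectors with coordinate sum $1$. Let $K\subset\Delta$ be the closed set of points with at most $M$ non-zero coordinates. Since $n+3\le N$, we have a continuous map
$$g\colon\Delta\to\R^{n+1},\qquad g(q)=\Bigl(f\Bigl(\sum_{j=0}^{n+2}q[j]v_j\Bigr),\ \dist(q,K)\Bigr).$$

Let $E\cong\R^{n+2}$ be the subspace of $\R^{n+3}$ of vectors with coordinate sum zero. Given $(p_1,\dots,p_r)\in\Conf_r(E)$, put $\nu[j]=\min_ip_i[j]$ and $\lambda=-\sum_j\nu[j]$. The vectors $p_i-\nu$ are distinct and non-negative, and each has coordinate sum $\lambda$. Hence $\lambda>0$, and
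$$q_i=(p_i-\nu)/\lambda\qquad(1\le i\le r)$$
are distinct points of $\Delta$. They depend continuously and equivariantly on the configuration. By construction, each of the $n+3$ coordinates vanishes at one of the $q_i$ or more. So some $q_i$ has at least $\lceil(n+3)/r\rceil$ zero coordinates, and lies in $K$.

The assignment
$$(p_1,\dots,p_r)\mapsto\Bigl(g(q_i)-\frac1r\sum_{l=1}^rg(q_l)\Bigr)_{i=1}^r$$
is a continuous equivariant map $\Conf_r(E)\to W_r^{\oplus(n+1)}$. By Theorem~\ref{thm.BZ} it has a zero, at which $g(q_1)=\dots=g(q_r)$. One of the $q_i$ lies in $K$, so the last component of $g$ shows that all of them do. The vectors $\sum_jq_i[j]v_j$ are therefore $M$-sparse. They span distinct lines and have the same image under $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.any}(ii)]
Reorder the basis so that $v_0$ has no vanishing Fourier coefficient and the first $n$ columns of the matrix $D$ of Section~\ref{sec.normalized} are independent. For $t\in\R^n$ and $s\in\R$ put
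$$y(t,s)=v_0+\sum_{j=1}^nt[j]v_j+sv_{n+1}.$$
By the implicit function theorem, there is a smooth $\R^n$-valued map $\gamma(z,s)$, defined near $(0,0)$, such that
$$\gamma(z,0)=z,\qquad f\bigl(y(\gamma(z,s),s)\bigr)=f\bigl(y(z,0)\bigr).$$
Write $[1,n]$ as a disjoint union of sets $B_1,\dots,B_r$, each of size at least $\lfloor n/r\rfloor$. Consider the $n$ equations
$$\gamma(z,s_i)[j]=0\qquad(1\le i\le r,\ j\in B_i).$$
When $s_1=\dots=s_r=0$, their left sides are the coordinates of $z$. By the implicit function theorem again, they have a solution $z$ for all sufficiently small $s_1,\dots,s_r$. Choose the $s_i$ distinct. Then the vectors $y(\gamma(z,s_i),s_i)$ span distinct lines and have the same image under $f$. The support of the $i$-th vector has at most $n+2-|B_i|$ elements.
\end{proof}

In the last part, the only case not settled by dimensions is $|S|=n+1$, where the source and target of $f$ have the same dimension. Xu \cite{Xu} treats the corresponding critical case for complex frames.

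\begin{proof}[Proof of Theorem~\ref{thm.any}(iii)]
Let $h$ be the restriction of $f$ to $\Pro(\LL_S)$, and let $\rho\le n$ be the largest rank of its differential. The rank equals $\rho$ outside a proper algebraic subset $C$. If $\rho<|S|-1$, the constant rank theorem shows that the fiber through each point outside $C$ has positive dimension.

Otherwise $\rho=|S|-1=n$. Then $C$ and $h(C)$ have dimension less than $n$. So does $h^{-1}(h(C))$, because $h$ is a local diffeomorphism outside $C$. A point outside $h^{-1}(h(C))$ maps to a regular value, and by Proposition~\ref{prop.parity} this value has a second preimage.
\end{proof}

\section{Future directions}
Theorem~\ref{thm.main} determines the worst case for a generic basis, but for $r\ge3$ Theorem~\ref{thm.any} leaves two questions about special bases open. We do not know whether a basis can exceed \eqref{eq.Mr} by one. We also do not know whether the bound of Theorem~\ref{thm.any}(ii) remains true when $r$ is not a prime power and every basis vector has a vanishing Fourier coefficient. It would be interesting to decide whether Theorem~\ref{thm.main} holds for a generic orthonormal basis. There a tuple of signals must have the same Gram matrix as its tuple of coefficient vectors, so Lemma~\ref{lem.count} has to be replaced. Finally, our results bound the list of solutions but do not give an efficient way to compute it.

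\end{document}
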